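\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Low-Rank Matrix Recovery via Quadratic Sampling\\ from Convex Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
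\maketitle

\begin{abstract}
An $n\times n$ Hermitian matrix of rank $r$ can be recovered by convex programming from $\mathcal{O}(rn)$ quadratic measurements when the sampling vectors have independent, nondegenerate entries with $4+\delta$ moments. Much less is known for dependent entries, even for vectors drawn uniformly from a convex body.

We show that $\mathcal{O}(\min\{r^2n,n^2\})$ measurements give uniform, stable, and robust recovery for every isotropic log-concave distribution on $\R^n$ or $\C^n$. This holds for nuclear norm minimization and, for positive semidefinite targets, for semidefinite-constrained empirical risk minimization. It extends to normalized convex measures with any positive tail index, including the multivariate Cauchy law, with constants depending only on the tail index and the normalization. The quadratic dependence on $r$ is necessary: for some isotropic log-concave ensembles, nuclear norm minimization needs this many measurements, and so does the semidefinite program when $r\ge\log^3n$. The main ingredient is the dimension-free inequality
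\[
\Var(X^\top MX)\ge c\,\|M\|_F^4/\|M\|_*^2,
\]
which we prove for every isotropic log-concave vector $X$ and every nonzero symmetric $M$. For isotropic log-concave ensembles, we also bound the sample complexity of nuclear norm minimization from both sides in terms of fourth moments, and show that $\mathcal{O}(rn)$ measurements suffice for most column spaces when $r\le n^{2/3}/\log^2n$.
\end{abstract}

\section{Introduction}

Phase retrieval, covariance sketching, and quantum tomography all ask for a low-rank matrix given the values of its quadratic form at a few points~\cite{CSV,CCG,KRT}. Let $\F$ be $\R$ or $\C$, and let $\mH_n$ be the real vector space of Hermitian matrices in $\F^{n\times n}$. For an unknown $M_0\in\mH_n$ one observes
\begin{equation}\label{eq:model}
y=\mA(M_0)+\omega,\qquad \mA(M)=\{a_k^*Ma_k\}_{k=1}^m,
\end{equation}
where $a_1,\dots,a_m$ are independent copies of a random vector $a\in\F^n$ and $\omega\in\R^m$ is noise. The two standard convex estimators are nuclear norm minimization,
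\begin{equation}\label{eq:NNM}
\min_{M\in\mH_n}\|M\|_*\quad\text{subject to}\quad\|\mA(M)-y\|_{\ell_q}\le\eta,
\end{equation}
and, when $M_0\succeq0$, semidefinite-constrained empirical risk minimization,
\begin{equation}\label{eq:PSD}
\min_{M\in\mH_n}\|\mA(M)-y\|_{\ell_q}\quad\text{subject to}\quad M\succeq0.
\end{equation}

For Gaussian $a$, both programs recover matrices of rank $r$ from $\mathcal{O}(rn)$ measurements~\cite{CL,KRT,KKRT}. Independent sub-Gaussian entries were treated in~\cite{CCG,KS}. Huang and Li~\cite{HL} recently proved that independent entries with $4+\delta$ moments are enough, under two nondegeneracy conditions, and obtained the same rate for complex projective $4$-designs. Light tails are therefore not essential. However, these analyses rest on the lower bound
\begin{equation}\label{eq:old}
\E|a^*Ma|^2\gtrsim\|M\|_F^2,
\end{equation}
and they get it by computing fourth moments exactly, using independence or the design property. The experimentally constrained sampling patterns that motivate~\cite{HL} need not have either property.

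The classical model for dependent entries is the class of log-concave distributions, which contains the uniform distribution on every convex body. Its heavy-tailed extension is Borell's class of convex measures~\cite{Bor}. In sparse recovery, log-concave ensembles perform as Gaussian ones do, up to logarithmic factors~\cite{ALPTrip,LM}. In real phase retrieval, small ball estimates for linear forms give stability of the measurement map~\cite{EM,DR}, since $a^\top(xx^\top-zz^\top)a$ is a product of two linear forms. The analysis of~\eqref{eq:NNM} and~\eqref{eq:PSD} involves indefinite forms of arbitrary rank, even when $r=1$, and~\eqref{eq:old} is false for general log-concave vectors. This leaves the following question.
\begin{itemize}
\item[]\textbf{\textit{How many quadratic measurements do the two programs need if the sampling distribution is only assumed to be convex and properly normalized?}}
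\end{itemize}

We show that the worst-case answer for~\eqref{eq:NNM} has order $\min\{r^2n,n^2\}$. The upper bound holds for both programs and requires no independence, no symmetry, and no moments. In particular, PhaseLift succeeds with $\mathcal{O}(n)$ measurements throughout the class. The lower bound holds for the uniform distribution on a product of three Euclidean balls, and it applies also to~\eqref{eq:PSD} when $r\ge\log^3n$. Thus dependence can change the rate $rn$ even for a sub-Gaussian, isotropic, log-concave vector. For isotropic log-concave vectors we prove two further results. One gives upper and lower bounds on the sample complexity of~\eqref{eq:NNM} for each individual ensemble. The other shows that matrices requiring more than $\mathcal{O}(rn)$ measurements have atypical column spaces, provided $r\le n^{2/3}/\log^2n$.

The main step is to find a substitute for~\eqref{eq:old}. The Carbery--Wright inequality~\cite{CW} controls small values of a polynomial relative to its $L_2$ norm, but gives no lower bound on that norm. Glazer and Mikulincer proved such lower bounds for product measures, for $\ell_p$ balls, and, in low degree, for measures invariant under signed permutations~\cite{GM22,GM26}. We prove one for quadratic polynomials under every isotropic log-concave measure. The proof uses moment measures~\cite{CEK,Kla14}, with which Chen and Klartag~\cite{CK} and Letwin~\cite{Let} obtained sharp \emph{upper} bounds on the variance of quadratic forms. It has two new parts. First, displacing a log-concave vector along the Hessian $H$ of its moment map barely changes its law, so a quadratic form with small variance must have $HMH$ small. Second, $\Tr(HMHM)$ is at least of order $\|M\|_F^2$ with constant probability, although $M$ is indefinite.

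We use the following notation. We identify $\F^n$ with $\R^d$, where $d=n$ or $d=2n$, and $\langle x,u\rangle=\Re(u^*x)$ is the real inner product. The Euclidean norm is $|x|$. The nuclear, Frobenius, and operator norms are $\|\cdot\|_*$, $\|\cdot\|_F$, and $\|\cdot\|_{op}$. We write $M^r$ for a best rank-$r$ approximation of $M$ obtained by spectral truncation, and $M^{r,c}=M-M^r$. For $M\in\mH_n$, let $\widehat M$ be the symmetric matrix by which $M$ acts on $\R^d$. It has the eigenvalues of $M$, each repeated $d/n$ times. Log-concave vectors always have a density. A vector $a\in\F^n$ is \emph{isotropic} if it is centered and its covariance on $\R^d$ is $(n/d)I$; in particular $\E aa^*=I$. Constants $c,C>0$ may change from line to line, and $A\lesssim B$ means $A\le CB$. They are universal unless stated otherwise.

Section~\ref{sec:main} states the main results, and Section~\ref{sec:proof} proves them. Section~\ref{sec:each} treats individual ensembles, and Section~\ref{sec:typical} treats typical column spaces. Two auxiliary facts are proved in the appendices.

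\section{Main Results}\label{sec:main}

We work with the following class of sampling vectors.

\begin{definition}\label{def:convex}
Let $\alpha>0$ and $K\ge1$. A random vector $a\in\F^n$ is \emph{$(\alpha,K)$-convex} if it has a density $\rho$ for which $\rho^{-1/(d+\alpha)}\colon\R^d\to(0,\infty]$ is convex, and
\begin{equation}\label{eq:normal}
\PP\big(1/K\le\langle a,u\rangle\le K\big)\ge1/K\qquad\text{for all unit vectors }u\in\F^n.
\end{equation}
\end{definition}

The first condition says that the law of $a$ is $(-1/\alpha)$-concave~\cite{Bor}. It permits tails that decay like $t^{-\alpha}$. The second is a normalization that does not involve moments. Every isotropic log-concave vector is $(1,K)$-convex with a universal $K$, since its marginals are centered with bounded fourth moments. The standard multivariate Student law with $\alpha$ degrees of freedom is $(\alpha,K)$-convex with $K$ depending only on $\alpha$. For $\alpha\le1$ it has no mean.

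\begin{theorem}\label{thm:upper}
Let $a$ be $(\alpha,K)$-convex, let $1\le r\le n$ and $q\ge1$, and suppose that
\[
m\ge C_1\min\{r^2n,\,n^2\}.
\]
With probability at least $1-e^{-c_1m}$, the following hold for all $M_0\in\mH_n$ and all $\omega\in\R^m$.
\begin{itemize}
\item[(a)] If $\|\omega\|_{\ell_q}\le\eta$, then every solution $M^\sharp$ of~\eqref{eq:NNM} satisfies
\begin{equation}\label{eq:error}
\|M^\sharp-M_0\|_F+\frac{\|M^\sharp-M_0\|_*}{\sqrt r}
\le C_2\left(\frac{\|M_0^{r,c}\|_*}{\sqrt r}+\frac{\sqrt r\,\eta}{m^{1/q}}\right).
\end{equation}
\item[(b)] If $M_0\succeq0$, then every solution $M^\sharp$ of~\eqref{eq:PSD} satisfies~\eqref{eq:error} with $\eta=\|\omega\|_{\ell_q}$.
\end{itemize}
The positive constants $c_1,C_1,C_2$ depend only on $\alpha$ and $K$.
\end{theorem}

If $m<n$, some nonzero $xx^*$ lies in the kernel of $\mA$, so uniform recovery is impossible. The next theorem treats the rest of the range below the rate of Theorem~\ref{thm:upper}.

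\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. For all $r\le n$ there is an isotropic log-concave vector $a\in\F^n$ such that, whenever
\[
n\le m\le c\min\{r^2n,\,n^2\},
\]
the following hold for noiseless data and $\eta=0$.
\begin{itemize}
\item[(a)] There is a deterministic $M_0$ of rank at most $r$ which, with probability at least $0.9$, is not a solution of~\eqref{eq:NNM}.
\item[(b)] If also $r\ge\log^3n$, there is a deterministic nonzero $M_0\succeq0$ of rank at most $r$ such that, with probability at least $0.9$, the program~\eqref{eq:PSD} has a solution whose range is orthogonal to that of $M_0$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:upper} rests on the following inequality.

\begin{theorem}\label{thm:var}
There is a universal $c>0$ such that, for every isotropic log-concave $X\in\R^d$, every nonzero symmetric $M\in\R^{d\times d}$, and every $v\in\R^d$,
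\[
\Var\big(X^\top MX+\langle v,X\rangle\big)\ge c\,\frac{\|M\|_F^4}{\|M\|_*^2}.
\]
\end{theorem}

Some comments on these statements follow.

\begin{remark}[Sharpness of the Variance Bound]
Let $M$ be an orthogonal projection of any rank, and let $MX$ be uniform on an isotropic Euclidean ball. Then both sides of Theorem~\ref{thm:var}, with $v=0$, are of order one. Hence the factor $\|M\|_F^2/\|M\|_*^2$ lost relative to~\eqref{eq:old} is attained in every rank. The ball was identified as an obstruction to variance bounds in~\cite{GM22}, and failures of the corresponding $L_2$ bound are discussed in~\cite[Section~5.1]{GM26}. We do not know whether the right-hand side can be replaced by $c\|M\|_{op}^2$.
\end{remark}

\begin{remark}[Phase Retrieval]
For $r=1$, Theorem~\ref{thm:upper} gives uniform and robust real or complex phase retrieval from $\mathcal{O}(n)$ measurements, with a Frobenius error bound of the same form as in the Gaussian case. Exact recovery by~\eqref{eq:PSD} is invariant under invertible $\F$-linear maps. For $\F=\R$ it therefore holds for every centered log-concave density, whatever its covariance.
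\end{remark}

\begin{remark}[Comparison with Independent Entries]
Neither Definition~\ref{def:convex} nor the assumptions of~\cite{HL} imply the other. Condition~\eqref{eq:normal} prevents a complex vector from being essentially real, as the condition $|\E a_i^2|<1$ does in~\cite{HL}. No counterpart of the condition $\E|a_i|^4>1$ is needed here. The failure probability for~\eqref{eq:PSD} is exponentially small, because our argument does not require the sample covariance matrix to be well conditioned.
\end{remark}

\begin{remark}[Where the Rank Enters]
For any density, a dimension count shows that $4rn$ measurements almost surely distinguish all matrices of rank at most $r$; compare~\cite{KW}. So Theorem~\ref{thm:lower} is a limitation of the convex programs. The factor $\sqrt r$ in front of the noise, on the other hand, is unavoidable for every decoder when $2\le r\le\sqrt n$. Indeed, the projections $P_1,P_2$ of Section~\ref{sec:lowerproof} are at Frobenius distance of order $\sqrt r$, while $\E\|\mA(P_1-P_2)\|_{\ell_q}\le C(q)m^{1/q}$ for every $m$. We have not proved Theorem~\ref{thm:lower}(b) for $r<\log^3n$.
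\end{remark}

\section{Proof of Main Results}\label{sec:proof}

\subsection{Preliminaries}

\subsubsection{Log-Concave Vectors}

We collect four known estimates. Theorems~\ref{thm:upper} and~\ref{thm:var} use only the first two.

\begin{lemma}\label{lm:lc}
Let $X\in\R^d$ be log-concave.
\begin{itemize}
\item[(a)] \cite{CW} If $f$ is a nonzero polynomial of degree at most $k$, where $1\le k\le4$, then for $t>0$ and $p\ge2$,
\[
\PP\big(|f(X)|\le t\|f(X)\|_{L_2}\big)\le Ct^{1/k},\qquad\|f(X)\|_{L_p}\le Cp^k\|f(X)\|_{L_2}.
\]
\end{itemize}
Suppose in addition that $X$ is isotropic.
\begin{itemize}
\item[(b)] \cite{ALPTcov} For $m\ge d$ independent copies, $\|\frac1m\sum_kX_kX_k^\top-I\|_{op}\le C\sqrt{d/m}$ with probability at least $1-2e^{-c\sqrt d}$.
\item[(c)] \cite[Theorem~1.2]{Let} For every real matrix $W$, $\Var(X^\top WX)\le8\|W\|_F^2$.
\item[(d)] \cite{Kla23} For every smooth $f$, $\Var f(X)\le C\log(2d)\,\E|\nabla f(X)|^2$.
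\end{itemize}
\end{lemma}

The bound in (b) also holds in expectation. The squared Frobenius norm of the same matrix has mean at most $Cd^2/m$, so the exceptional event contributes at most $Cd\,m^{-1/2}e^{-c\sqrt d/2}$. Symmetrization then gives, for independent Rademacher signs $\varepsilon_k$,
\begin{equation}\label{eq:rad}
\E\Big\|\sum_{k=1}^m\varepsilon_kX_kX_k^\top\Big\|_{op}\lesssim\sqrt{md},\qquad m\ge d.
\end{equation}

\subsubsection{Moment Measures}\label{sec:moment}

Call an isotropic log-concave law $\mu$ \emph{regular} if it has density $e^{-V}$ on a bounded open convex set $\Omega$, with $V$ smooth and convex near $\overline\Omega$. Every isotropic log-concave law can be approximated by regular ones so that all moments of order at most four converge. To see this, convolve with a small Gaussian, condition on a large ball, and restore isotropy.

\begin{lemma}[\cite{CEK,Kla14}; see also {\cite[Section~2.1]{Let}}]\label{lm:moment}
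Let $\mu$ be regular. There is a smooth convex $\psi\colon\R^d\to\R$ such that $e^{-\psi}$ is a probability density and $\nabla\psi\colon\R^d\to\Omega$ is a diffeomorphism pushing it forward to $\mu$. The Hessian $H=\nabla^2\psi$ is positive definite and bounded, $\int He^{-\psi}=I$, and
\begin{equation}\label{eq:MA}
\log\det H=-\psi+V(\nabla\psi).
\end{equation}
\end{lemma}

We regard $X=\nabla\psi$ and $H$ as random variables on $(\R^d,e^{-\psi})$, so that $X$ has law $\mu$. Set
\[
\mL f=\Tr(H^{-1}\nabla^2f)-\langle\nabla V(X),\nabla f\rangle,\qquad
\Gamma(f)=\langle H^{-1}\nabla f,\nabla f\rangle.
\]
Then $\E[g\,\mL f]=-\E\langle H^{-1}\nabla f,\nabla g\rangle$ for smooth $f,g$, one of which has compact support~\cite{Kla14}. The Brascamp--Lieb inequality~\cite{BL} states that
\begin{equation}\label{eq:BL}
\Var f\le\E\,\Gamma(f)
\end{equation}
for smooth bounded $f$. Differentiating~\eqref{eq:MA} once and twice gives, as in~\cite{Kla14} and~\cite[Lemma~2.4]{Let},
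\begin{gather}
\Tr(H^{-1}\partial_wH)-\langle\nabla V(X),Hw\rangle=-\langle w,X\rangle,\qquad w\in\R^d,\label{eq:first}\\
\mL H=-H+H\,\nabla^2V(X)\,H+Q,\qquad Q_{kl}=\Tr(H^{-1}\partial_kH\,H^{-1}\partial_lH).\label{eq:second}
\end{gather}
We also need the following fact. A version appears in~\cite[Lemma~A.5]{Let}, and Appendix~\ref{ap:ibp} contains a short proof.

\begin{fact}\label{fact:ibp}
If $f$ is smooth and bounded and $\mL f$ is bounded below, then $\mL f$ is integrable and $\E\,\mL f=0$.
\end{fact}

\subsubsection{Small Ball Method}

We use Mendelson's method~\cite{KM,Tro15} in its $\ell_1$ form; see~\cite[Proposition~3]{HL}.

\begin{lemma}\label{lm:sb}
Let $\phi_1,\dots,\phi_m$ be independent copies of a random vector $\phi$ in a Euclidean space, and let $\mT$ be a subset of that space. For $\xi,t>0$, with probability at least $1-e^{-t^2/2}$,
\[
\inf_{u\in\mT}\frac1m\sum_k|\langle\phi_k,u\rangle|\ge\xi\inf_{u\in\mT}\PP\big(|\langle\phi,u\rangle|\ge2\xi\big)-2\mathcal W_m-\frac{\xi t}{\sqrt m},
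\]
where $\mathcal W_m=\E\sup_{u\in\mT}\big|\frac1m\sum_k\varepsilon_k\langle\phi_k,u\rangle\big|$.
\end{lemma}

\subsection{Quadratic Form}

In this subsection $\mu$ is regular, and $X,H$ are as in Section~\ref{sec:moment}. A short translation can move almost all of a high-dimensional convex body off itself. The first proposition shows that the displacement $Hw$, whose mean is $w$, cannot do so. Its proof uses a contact set, as in the Alexandrov--Bakelman--Pucci method~\cite{Cab}.

\begin{proposition}\label{prop:move}
For every $w\in\R^d$ and every Borel set $A\subseteq\R^d$,
\begin{equation}\label{eq:move}
\mu(A)\le\E\big[\mathbf 1_A(X+Hw)\,e^{-\langle w,X\rangle}\big].
\end{equation}
Consequently, $\PP(X+Hw\in A)\ge\mu(A)-C|w|$.
\end{proposition}

\begin{proof}
Let $\varphi=\psi+\partial_w\psi$, so that $\nabla\varphi=X+Hw$ and $\nabla^2\varphi=H+\partial_wH$. Define
\[
\mathcal C=\{y\in\R^d:\nabla\varphi(y)\in\Omega,\ \nabla^2\varphi(y)\succeq0\}.
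\]
Fix $z\in\Omega$. The strictly convex function $\psi(y)-\langle z,y\rangle$ has a critical point, so it tends to infinity as $|y|\to\infty$. Since $\partial_w\psi$ is bounded, $\varphi(y)-\langle z,y\rangle$ attains its minimum. A minimizer belongs to $\mathcal C$ and satisfies $\nabla\varphi(y)=z$. Thus $\nabla\varphi(\mathcal C)=\Omega$, and the area formula gives
\[
\mu(A)\le\int_{\mathcal C}\mathbf 1_A(\nabla\varphi)\,e^{-V(\nabla\varphi)}\det\nabla^2\varphi\,dy.
\]
On $\mathcal C$, the eigenvalues of $I+H^{-1}\partial_wH$ are nonnegative. The inequality $1+t\le e^t$ and the convexity of $V$ therefore give
\[
\det\nabla^2\varphi\le\det H\cdot e^{\Tr(H^{-1}\partial_wH)},\qquad
V(X+Hw)\ge V(X)+\langle\nabla V(X),Hw\rangle.
\]
By~\eqref{eq:MA} and~\eqref{eq:first}, it follows that $e^{-V(\nabla\varphi)}\det\nabla^2\varphi\le e^{-\psi}e^{-\langle w,X\rangle}$ on $\mathcal C$. This proves~\eqref{eq:move}.

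For $|w|\le c$, Lemma~\ref{lm:lc}(a) gives $\E|e^{-\langle w,X\rangle}-1|\lesssim|w|$, which proves the last assertion. For $|w|>c$ that assertion is trivial once $C\ge1/c$.
\end{proof}

The second proposition rules out cancellation between the positive and negative parts of $M$. The upper bound $\E\Tr(HMHM)\le2\|M\|_F^2$ is~\cite[Theorem~2.5]{Let}; see also~\cite{CK}. The computation in Step~1 below and the first inequality in~\eqref{eq:three} come from that argument. The other two inequalities in~\eqref{eq:three} are what give a lower bound.

\begin{proposition}\label{prop:hess}
For every nonzero symmetric $M$,
\[
\E\Tr(HMHM)\ge\frac25\|M\|_F^2,\qquad
\PP\Big(\Tr(HMHM)\ge\frac1{20}\|M\|_F^2\Big)\ge\frac18.
\]
\end{proposition}

\begin{proof}
There are four steps.

\textbf{Step 1. A differential inequality.}
For a nonzero symmetric $B$, set
\[
F_B=\Tr(HBHB),\qquad G_B=\sum_{k,l}(H^{-1})_{kl}\Tr(\partial_kH\,B\,\partial_lH\,B),
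\]
and $D_B=G_B+\Tr(QBHB)$. The function $F_B$ is smooth, positive, and bounded. Since $BHB\succeq0$ and $\nabla^2V\succeq0$, the product rule and~\eqref{eq:second} give
\begin{equation}\label{eq:LF}
\tfrac12\mL F_B=\Tr\big((\mL H)BHB\big)+G_B\ge-F_B+D_B.
\end{equation}
Fix a point. Diagonalizing $H^{1/2}BH^{1/2}$ there gives vectors $f_1,\dots,f_d$ and real numbers $\beta_1,\dots,\beta_d$ with
\[
f_i^\top Hf_j=\delta_{ij},\qquad H^{-1}=\sum_if_if_i^\top,\qquad B=\sum_i\beta_if_if_i^\top.
\]
Put $t_{ijk}=\nabla^3\psi[f_i,f_j,f_k]$, which is symmetric in its indices. At this point,
\[
F_B=\sum_i\beta_i^2,\qquad G_B=\sum_{i,j,k}t_{ijk}^2\beta_i\beta_j,\qquad\Tr(QBHB)=\sum_{i,j,k}t_{ijk}^2\beta_k^2.
\]
Write $s_{ijk}=\beta_i^2+\beta_j^2+\beta_k^2$ and $p_{ijk}=\beta_i\beta_j+\beta_j\beta_k+\beta_k\beta_i$. Symmetrizing, we get
\begin{equation}\label{eq:sym}
G_B=\frac13\sum_{i,j,k}t_{ijk}^2\,p_{ijk},\qquad D_B=\frac13\sum_{i,j,k}t_{ijk}^2\,(s_{ijk}+p_{ijk}).
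\end{equation}
For real numbers, $-s_{ijk}/2\le p_{ijk}\le s_{ijk}$. In particular, every term of $D_B$ is nonnegative. Fact~\ref{fact:ibp} and~\eqref{eq:LF} now yield
\begin{equation}\label{eq:DF}
\E D_B\le\E F_B.
\end{equation}

\textbf{Step 2. Three pointwise bounds.}
We claim that
\begin{equation}\label{eq:three}
D_B\ge2G_B,\qquad D_B\ge-G_B,\qquad D_B\ge2\,\Gamma\big(\sqrt{F_B}\big).
\end{equation}
The first two follow from~\eqref{eq:sym} and $-s_{ijk}/2\le p_{ijk}\le s_{ijk}$. For the third, note that $\partial_{f_k}F_B=2\sum_i\beta_i^2t_{iik}$. By Cauchy--Schwarz,
\[
\Gamma\big(\sqrt{F_B}\big)=\frac1{F_B}\sum_k\Big(\sum_i\beta_i^2t_{iik}\Big)^2\le\sum_{i,k}\beta_i^2t_{iik}^2.
\]
For $i\ne k$, the three orderings of $(i,i,k)$ together contribute $\big(2\beta_i^2+(\beta_i+\beta_k)^2\big)t_{iik}^2$ to $D_B$. The triple $(i,i,i)$ contributes $2\beta_i^2t_{iii}^2$. All other terms are nonnegative, which proves the claim.

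\textbf{Step 3. The expectation.}
Use orthonormal coordinates in which $M=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and let $|M|=\operatorname{diag}(|\lambda_1|,\dots,|\lambda_d|)$. Define
\[
A_\pm=\sum_{\pm\lambda_i\lambda_j>0}|\lambda_i\lambda_j|\,\E H_{ij}^2,\qquad
J_\pm=\sum_{\pm\lambda_i\lambda_j>0}|\lambda_i\lambda_j|\,\E\,\Gamma(H_{ij}).
\]
Apply~\eqref{eq:DF} and the first bound in~\eqref{eq:three} to $B=|M|$. This gives
\[
A_++A_-\ge2(J_++J_-),
\]
and shows that $J_\pm$ are finite. Next apply~\eqref{eq:DF} and the second bound to $B=M$. This gives
\[
A_+-A_-\ge J_--J_+.
\]
Adding twice the second inequality to the first, we obtain $3A_+-A_-\ge4J_-$.

If $\lambda_i\lambda_j<0$, then $i\neq j$ and $\E H_{ij}=0$. Hence~\eqref{eq:BL} gives $J_-\ge A_-$, and so $A_-\le\frac35A_+$. Since $\E H_{ii}=1$, we also have $A_+\ge\|M\|_F^2$. Therefore
\[
\E F_M=A_+-A_-\ge\tfrac25A_+\ge\tfrac25\|M\|_F^2.
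\]

\textbf{Step 4. The probability.}
By~\eqref{eq:BL},~\eqref{eq:DF}, and the third bound in~\eqref{eq:three}, we have $\Var\sqrt{F_M}\le\frac12\E F_M$. Equivalently, $(\E\sqrt{F_M})^2\ge\frac12\E F_M$. The Paley--Zygmund inequality gives $\sqrt{F_M}\ge\frac12\E\sqrt{F_M}$ with probability at least $1/8$. On that event, $F_M\ge\frac18\E F_M\ge\frac1{20}\|M\|_F^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
By approximation we may assume that $\mu$ is regular. Let $f(x)=x^\top Mx+\langle v,x\rangle$, $\sigma^2=\Var f(X)$, and $N=HMH$. Fix $\delta\in(0,1)$ and put
\[
A=\{x:|f(x)-\E f(X)|\le\sigma\delta^{-1/2}\},
\]
so that $\mu(A)\ge1-\delta$. If $|w|=\delta$, Proposition~\ref{prop:move} shows that $X$, $X+Hw$, and $X-Hw$ all lie in $A$ with probability at least $1-C'\delta$. Moreover,
\[
f(X+Hw)+f(X-Hw)-2f(X)=2\,w^\top Nw.
\]
By homogeneity, every fixed $w\in\R^d$ therefore satisfies
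\begin{equation}\label{eq:weak}
\PP\big(|w^\top Nw|>2\sigma\delta^{-5/2}|w|^2\big)\le C'\delta.
\end{equation}

Write $M=M_+-M_-$ for the decomposition into positive and negative parts, and let $u_i$ be orthonormal eigenvectors of $M$ with eigenvalues $\lambda_i$. Take $w=\sum_{\lambda_i>0}\varepsilon_i\sqrt{\lambda_i}\,u_i$, with Rademacher signs independent of $H$. Then $|w|^2\le\|M\|_*$. Given $H$, the variable $w^\top Nw$ is a polynomial of degree at most two in the signs, with mean $\Tr(NM_+)$. By Bonami's inequality its $L_4$ norm is at most three times its $L_2$ norm. Paley--Zygmund then gives
\[
\PP_\varepsilon\big(|w^\top Nw|\ge\tfrac12|\Tr(NM_+)|\big)\ge\tfrac1{144}.
\]
Together with~\eqref{eq:weak} and Fubini's theorem, this yields
\[
\PP\big(|\Tr(NM_+)|>4\sigma\delta^{-5/2}\|M\|_*\big)\le144\,C'\delta.
\]
The same holds for $M_-$. Hence $\Tr(HMHM)\le8\sigma\delta^{-5/2}\|M\|_*$ outside an event of probability $288\,C'\delta$. Choose a universal $\delta$ with $288\,C'\delta<1/8$. By Proposition~\ref{prop:hess}, we must have $8\sigma\delta^{-5/2}\|M\|_*\ge\|M\|_F^2/20$, which is the assertion.
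\end{proof}

\subsection{Sampling Operator}\label{sec:operator}

In this subsection and the next, constants may depend on $\alpha$ and $K$. Heavy tails are handled by the following fact, proved in Appendix~\ref{ap:core}. It says that a fixed fraction of the samples are rescaled log-concave vectors.

\begin{fact}\label{fact:core}
Let $a$ be $(\alpha,K)$-convex. There are a log-concave vector $b\in\F^n$, a random variable $0<T\le C$ on the same probability space, and a constant $p\ge c$ such that
\begin{equation}\label{eq:core}
c\le\Var\langle b,u\rangle\le\E\langle b,u\rangle^2\le C\qquad\text{for all unit }u,
\end{equation}
and $\PP(a\in A)\ge p\,\PP(b/T\in A)$ for every Borel set $A$.
\end{fact}

When $a$ is isotropic and log-concave, we take $b=a$ and $T=p=1$. Define a Euclidean norm on $\mH_n$ by
\[
\|M\|_b=\big(\E|b^*Mb|^2\big)^{1/2}.
\]
In real coordinates, $b=\E b+\Sigma^{1/2}X$, where $X$ is isotropic and log-concave, $cI\preceq\Sigma\preceq CI$, and $|\E b|\le C$. Theorem~\ref{thm:var}, applied to the matrix $\Sigma^{1/2}\widehat M\Sigma^{1/2}$, gives
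\begin{equation}\label{eq:interp}
\|M\|_F^2\lesssim\|M\|_*\,\|M\|_b\qquad\text{for all }M\in\mH_n.
\end{equation}

\begin{proposition}\label{prop:operator}
There is a constant $C_0$ with the following property. Let $m\ge2n$. Set $\gamma_m=\sqrt{n/m}$ if $m<C_0n^2$, and $\gamma_m=0$ otherwise. With probability at least $1-e^{-cm}$,
\begin{equation}\label{eq:operator}
\|M\|_b\lesssim\frac1m\|\mA(M)\|_{\ell_1}+\gamma_m\|M\|_*\qquad\text{for all }M\in\mH_n.
\end{equation}
\end{proposition}

\begin{proof}
By Fact~\ref{fact:core}, the law of $a$ is a mixture in which the law of $b/T$ has weight $p$. We may therefore take independent copies $(b_k,T_k)$ of $(b,T)$ and independent Bernoulli variables $\zeta_k$ of mean $p$, with $a_k=b_k/T_k$ whenever $\zeta_k=1$. Then $|a_k^*Ma_k|\gtrsim\zeta_k|b_k^*Mb_k|$ for all $M$.

Apply Lemma~\ref{lm:sb} to $\phi_k=\zeta_kb_kb_k^*$ and
\[
\mT=\{M\in\mH_n:\|M\|_b=1,\ \gamma_m\|M\|_*\le c_0\}.
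\]
By Lemma~\ref{lm:lc}(a), there is a universal $\xi>0$ with $\PP(|\langle\phi,M\rangle|\ge2\xi)\ge p/2$ on $\mT$. By Jensen's inequality, removing the factors $\zeta_k$ can only increase $\mathcal W_m$.

Suppose first that $m<C_0n^2$. Expanding $b=\E b+\Sigma^{1/2}X$ and using~\eqref{eq:rad} gives $\E\|\sum_k\varepsilon_kb_kb_k^*\|_{op}\lesssim\sqrt{mn}$. For $\F=\C$ we use here that $|u^*b|^2=\langle b,u\rangle^2+\langle b,\mathrm iu\rangle^2$. By duality of the nuclear and operator norms, $\mathcal W_m\lesssim c_0$. If instead $m\ge C_0n^2$, expanding in a $\|\cdot\|_b$-orthonormal basis gives $\mathcal W_m\le\sqrt{\dim\mH_n/m}\le C_0^{-1/2}$.

Choose $c_0$ and $C_0$ so that $\mathcal W_m\le\xi p/16$ in both cases, and take $t=p\sqrt m/8$. With probability at least $1-e^{-cm}$, we get $\|\mA(M)\|_{\ell_1}/m\ge c$ on $\mT$. A matrix with $\|M\|_b=1$ outside $\mT$ satisfies $\gamma_m\|M\|_*>c_0$. Homogeneity completes the proof.
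\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upperproof}

Work on the event~\eqref{eq:operator}. Set
\[
\Delta=M^\sharp-M_0,\qquad\tau=\|M_0^{r,c}\|_*,\qquad\nu=\eta/m^{1/q}.
\]
For either program, $\|\mA(\Delta)\|_{\ell_q}\le2\eta$. H\"older's inequality and~\eqref{eq:operator} give
\begin{equation}\label{eq:tube}
\|\Delta\|_b\lesssim\nu+\gamma_m\|\Delta\|_*.
\end{equation}
Let $\Pi$ be the orthogonal projection onto an $r$-dimensional subspace containing the range of $M_0^r$, and let $\Pi^\perp=I-\Pi$. We claim that both programs satisfy
\begin{equation}\label{eq:cone}
\|\Delta\|_*\lesssim\sqrt r\,\|\Pi\Delta\|_F+\tau+\|\Delta\|_b.
\end{equation}
The matrix $\Delta'=\Delta-\Pi^\perp\Delta\Pi^\perp=\Pi\Delta+\Pi^\perp\Delta\Pi$ has nuclear norm at most $2\sqrt r\|\Pi\Delta\|_F$.

For~\eqref{eq:NNM}, optimality and the pinching inequality give
\[
\|M_0^r\|_*+\tau\ge\|M_0+\Delta\|_*\ge\|M_0^r+\Pi\Delta\Pi\|_*+\|M_0^{r,c}+\Pi^\perp\Delta\Pi^\perp\|_*.
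\]
Hence $\|\Pi^\perp\Delta\Pi^\perp\|_*\le\|\Pi\Delta\Pi\|_*+2\tau$, and~\eqref{eq:cone} follows.

For~\eqref{eq:PSD}, write $\Delta=S+D$, where $S=\Pi^\perp M^\sharp\Pi^\perp\succeq0$ and $D=\Delta'-M_0^{r,c}$. By~\eqref{eq:core},
\[
\|S\|_*\lesssim\E\,b^*Sb\le|\E\,b^*\Delta b|+|\E\,b^*Db|\lesssim\|\Delta\|_b+\|D\|_*.
\]
This proves~\eqref{eq:cone} in the second case.

Substituting~\eqref{eq:interp} into~\eqref{eq:cone} gives $\|\Delta\|_*\lesssim(r\|\Delta\|_*\|\Delta\|_b)^{1/2}+\tau+\|\Delta\|_b$. By the arithmetic-geometric mean inequality and~\eqref{eq:tube},
\[
\|\Delta\|_*\lesssim r\|\Delta\|_b+\tau\lesssim r\nu+r\gamma_m\|\Delta\|_*+\tau.
\]
If $C_1\ge C_0$, the assumption on $m$ gives $r\gamma_m\le C_1^{-1/2}$. For large $C_1$ we conclude that $\|\Delta\|_*\lesssim\tau+r\nu$. Then~\eqref{eq:tube} gives $\|\Delta\|_b\lesssim(\tau+r\nu)/r$, and~\eqref{eq:interp} gives $\|\Delta\|_F\lesssim(\tau+r\nu)/\sqrt r$. This is~\eqref{eq:error}.\qed

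\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

From now on $a$ is isotropic and log-concave, and $\|M\|_a^2=\E|a^*Ma|^2$. We first show that small measurements can be reproduced by a matrix of small nuclear norm. This is a one-matrix version of the quotient property; compare~\cite{KKM}.

\begin{lemma}\label{lm:fit}
Let $a$ be isotropic and log-concave, let $n\le m\le cn^2$, and fix $M\in\mH_n$. With probability at least $0.9$, there is $M'\in\mH_n$ with
\[
\mA(M')=\mA(M),\qquad\|M'\|_*\le C\sqrt{m/n}\,\|M\|_a.
\]
\end{lemma}

\begin{proof}
The assumption forces $n\ge1/c$, so $n$ is large. Put
\[
M^\circ=M-\frac{\Tr M}nI,\qquad Z_k=a_ka_k^*-\frac{|a_k|^2}nI.
\]
Since $|\Tr M|=|\E\,a^*Ma|\le\|M\|_a$ and $\E|a|^4\lesssim n^2$, we have $\|M^\circ\|_a\lesssim\|M\|_a$. For traceless $B$, we have $\langle Z_k,B\rangle=a_k^*Ba_k$, and Lemma~\ref{lm:lc}(c) gives
\begin{equation}\label{eq:Zvar}
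\E\langle Z_k,B\rangle^2\lesssim\|B\|_F^2.
\end{equation}
Let $\mathcal P_k$ be the orthogonal projection of $\mH_n$ onto the span of $Z_1,\dots,Z_k$, with $\mathcal P_0=0$. Let $h_k=\|Z_k-\mathcal P_{k-1}Z_k\|_F^2$.

Condition on $a_1,\dots,a_{k-1}$. Then $h_k$ is a polynomial of degree four in $a_k$. By~\eqref{eq:Zvar}, its mean is at least $(1-1/n)n^2-Cm\ge n^2/2$. Its gradient has norm at most $C|a_k|^3$, so its variance is at most $Cn^3\log n$ by Lemma~\ref{lm:lc}(d). Lemma~\ref{lm:lc}(a) with $p=8$ gives $\PP(h_k<n^2/4)\lesssim n^{-3}$. Hence the events $\mE_k=\{h_j\ge n^2/4\text{ for all }j\le k\}$ satisfy $\PP(\mE_m)\ge1-C/n$.

On $\mE_k$, the Gram--Schmidt process gives
\[
\|\mathcal P_kM^\circ\|_F^2=\|\mathcal P_{k-1}M^\circ\|_F^2+\langle Z_k,M^\circ-\mathcal P_{k-1}M^\circ\rangle^2/h_k.
\]
Set $u_k=\E[\|\mathcal P_kM^\circ\|_F^2\mathbf 1_{\mE_k}]$. Independence and~\eqref{eq:Zvar} yield
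\[
u_k\le(1+C/n^2)\,u_{k-1}+C\|M\|_a^2/n^2.
\]
Since $u_0=0$ and $m\le n^2$, it follows that $u_m\lesssim m\|M\|_a^2/n^2$. By Markov's inequality, $\|\mathcal P_mM^\circ\|_F\lesssim\sqrt m\,\|M\|_a/n$ with probability at least $0.9$.

Take $M'=\mathcal P_mM^\circ+(\Tr M/n)I$. The difference $M-M'$ is traceless and orthogonal to every $Z_k$, so $\mA(M')=\mA(M)$. Finally, $\|M'\|_*\le\sqrt n\,\|\mathcal P_mM^\circ\|_F+|\Tr M|$, and $m\ge n$.
\end{proof}

For part (b) we need three known bounds on random matrices.

\begin{lemma}\label{lm:matrix}
\begin{itemize}
\item[(a)] \cite[Theorem~3.3]{ALPTrip} Let $Y_1,\dots,Y_m$ be independent centered unit vectors in $\R^D$, with $\|\langle Y_k,u\rangle\|_{L_p}\le Lp/\sqrt D$ for all unit $u$ and $p\ge1$. If $m\le c(L)D$, their Gram matrix is within $1/4$ of $I$ in operator norm, with probability at least $1-Ce^{-c\sqrt m}$.
\item[(b)] \cite{BBH} For Hermitian $N\times N$ matrices $B_k$, $N\ge2$, and independent standard Gaussians $g_k$,
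\[
\E\Big\|\sum_kg_kB_k\Big\|_{op}\lesssim\Big\|\sum_kB_k^2\Big\|_{op}^{1/2}+(\log N)^{3/2}\sup_{|x|=1}\Big\|\sum_kx_kB_k\Big\|_F.
\]
\item[(c)] \cite{Tro16} For independent positive semidefinite $N\times N$ matrices $W_k$, $N\ge2$,
\[
\E\Big\|\sum_kW_k\Big\|_{op}\lesssim\Big\|\sum_k\E W_k\Big\|_{op}+\log N\cdot\E\max_k\|W_k\|_{op}.
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The range of $m$ is empty unless $r^2\ge1/c$ and $n\ge1/c$. We may thus assume that $r$ and $n$ are large.

\textbf{Step 1. The ensemble.}
Let $s=\lfloor\min\{r,\sqrt n\}/2\rfloor$ and $N=n-2s\ge n/2$. Let $a=(a^{(1)},a^{(2)},a^{(3)})$ have independent blocks, uniform on the isotropic Euclidean balls of $\F^s$, $\F^s$, and $\F^N$. Denote the block projections by $P_j$, the real dimensions by $d_j$, and the radii by $R_j$. Then $R_j^2\le d_j+2$ and
\[
|a^{(j)}|^2=R_j^2\exp(-2E_j/d_j),
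\]
where $E_1,E_2,E_3$ are independent standard exponential variables. The right-hand side is a $6$-Lipschitz function of $E_j$, so its variance is bounded. The first two blocks have the same law, and therefore
\begin{equation}\label{eq:P1P2}
\|P_1-P_2\|_a\le C.
\end{equation}

\textbf{Step 2. Nuclear norm minimization.}
Take $M_0=P_1-P_2$, which has rank $2s\le r$ and nuclear norm $2s$. By Lemma~\ref{lm:fit} and~\eqref{eq:P1P2}, with probability at least $0.9$ some feasible matrix has nuclear norm at most $C\sqrt{m/n}$. This is less than $2s$ when $c$ is small, which proves (a).

\textbf{Step 3. Reduction of (b) to a fitting problem.}
Take $M_0=P_1$. The directions $\theta_k=a_k^{(3)}/|a_k^{(3)}|$ are uniform on the unit sphere of $\F^N$. They are independent of the variables
\[
t_k=\frac{R_3^2\,|a_k^{(1)}|^2}{R_1^2\,|a_k^{(3)}|^2}=\exp\Big(\frac{2E_{3,k}}{d_3}-\frac{2E_{1,k}}{d_1}\Big).
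\]
It suffices to find $S\succeq0$ in $\mH_N$ with $\theta_k^*S\theta_k=t_k$ for all $k$. Then $0\oplus0\oplus(R_1/R_3)^2S$ has the same measurements as $M_0$, and so solves~\eqref{eq:PSD}.

Put $\bar t=\E t_k\ge1/3$ and $\xi_k=t_k-\bar t$. We have
\[
|t_k-1|\le\frac{2E_{1,k}}{d_1}+\frac{2E_{3,k}}{d_3}\,e^{2E_{3,k}/d_3}.
\]
Hence $\|\xi_k\|_{L_p}\lesssim p/s$ for $2\le p\le2\log n$. Since $m\le n^2$, this gives
\begin{equation}\label{eq:xi}
\E\xi_k^2\lesssim s^{-2},\qquad\E\max_k\xi_k^2\lesssim s^{-2}\log^2n.
\end{equation}

\textbf{Step 4. Solving the fitting problem.}
As in work on ellipsoid fitting~\cite{BMMP}, we perturb a multiple of the identity. Let $Y_k=\theta_k\theta_k^*-I/N$. These matrices are centered, and $\|Y_k\|_F^2=1-1/N$. Comparison with a Gaussian quadratic form gives $\|\langle Y_k,B\rangle\|_{L_p}\lesssim p\|B\|_F/N$. We apply Lemma~\ref{lm:matrix}(a), together with the standard sub-Gaussian bound $\|\sum_k\theta_k\theta_k^*\|_{op}\lesssim m/N$~\cite[Theorem~4.6.1]{Ver}. With probability at least $0.99$, the Gram matrix $G=(\langle Y_k,Y_l\rangle)_{k,l}$ satisfies
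\[
G\succeq\tfrac12I,\qquad\text{and}\qquad\Big\|\sum_kY_k^2\Big\|_{op}\lesssim m/n.
\]
Condition on such directions, and set $D_k=\sum_l(G^{-1})_{kl}Y_l$. These matrices are traceless, so $\theta_l^*D_k\theta_l=\langle Y_l,D_k\rangle=\delta_{kl}$. Thus
\[
S=\bar t\,I+\sum_k\xi_kD_k
\]
satisfies all the equations. Since $\|G^{-1}\|_{op}\le2$, we also have
\[
\Big\|\sum_kx_kD_k\Big\|_F^2\le2|x|^2,\qquad\sum_kD_k^2\preceq4\sum_kY_k^2.
\]
Symmetrize with Gaussian multipliers and apply Lemma~\ref{lm:matrix}(b) given the $\xi_k$. Then use Lemma~\ref{lm:matrix}(c) and~\eqref{eq:xi}. The result is
\begin{align*}
\E\Big\|\sum_k\xi_kD_k\Big\|_{op}
&\lesssim\Big(\E\Big\|\sum_k\xi_k^2D_k^2\Big\|_{op}\Big)^{1/2}+(\log n)^{3/2}\,\E\max_k|\xi_k|\\
&\lesssim\frac{\sqrt{m/n}+(\log n)^{5/2}}s.
\end{align*}
Here $s\gtrsim\log^3n$ and $m/n\lesssim cs^2$, so the expectation is at most $1/100$ when $c$ is small. By Markov's inequality, $S\succeq0$ with conditional probability at least $0.97$. This proves (b).
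\end{proof}

\section{Sample Complexity of a Given Ensemble}\label{sec:each}

The Gaussian ensemble needs order $rn$ measurements, while a product of balls can need order $r^2n$. The fourth moments of an isotropic log-concave vector indicate where it lies between these two cases. For $0<\vartheta\le1$, define
\[
\Lambda_r(\vartheta)=\max\left\{\frac{\|M\|_*^2}{\E|a^*Ma|^2}:\ 0\ne M\in\mH_n,\ \|M^r\|_*\ge\vartheta\|M\|_*\right\}.
\]

\begin{theorem}\label{thm:each}
Let $a\in\F^n$ be isotropic and log-concave, let $1\le r\le n$, and consider~\eqref{eq:NNM} with noiseless data and $\eta=0$.
\begin{itemize}
\item[(a)] If $m\ge Cn\min\{\Lambda_r(1/2),n\}$, then with probability at least $1-e^{-cm}$, every matrix of rank at most $r$ is the unique solution for its own measurements.
\item[(b)] If $n\le m\le cn\min\{\Lambda_r(2/3),n\}$, then some deterministic matrix of rank at most $r$ is, with probability at least $0.9$, not a solution for its own measurements.
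\end{itemize}
Moreover, $cr\le\Lambda_r(2/3)\le\Lambda_r(1/2)\le Cr^2$. All constants are universal.
\end{theorem}

\begin{proof}
If $\|M^r\|_*\ge\|M\|_*/2$, then $\|M\|_*^2\le4r\|M\|_F^2$. So~\eqref{eq:interp} gives $\Lambda_r(1/2)\lesssim r^2$. For the lower bound, apply Lemma~\ref{lm:lc}(c) to a traceless matrix of rank $2\lfloor r/2\rfloor$ whose nonzero eigenvalues are $\pm1$. When $r=1$, use a rank-one projection instead.

(a) Suppose that $M_0$ has rank at most $r$, that $\mA(\Delta)=0$, and that $\|M_0+\Delta\|_*\le\|M_0\|_*$. Mirsky's inequality for singular values gives
\[
\|M_0+\Delta\|_*\ge\|M_0\|_*-\|\Delta^r\|_*+\|\Delta^{r,c}\|_*.
\]
Hence $\|\Delta^r\|_*\ge\|\Delta\|_*/2$. On the event~\eqref{eq:operator}, we get $\|\Delta\|_a\lesssim\gamma_m\sqrt{\Lambda_r(1/2)}\,\|\Delta\|_a$. For large $C$ this forces $\Delta=0$.

(b) Let $M$ attain $\Lambda_r(2/3)$, with $\|M\|_*=1$. With probability at least $0.9$, Lemma~\ref{lm:fit} gives $M'$ with $\mA(M')=\mA(M)$ and $\|M'\|_*<1/3$. Then $M'-M^{r,c}$ has the same measurements as $M^r$, and its nuclear norm is less than $2/3\le\|M^r\|_*$.
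\end{proof}

\section{Typical Column Spaces}\label{sec:typical}

The matrices in Theorem~\ref{thm:lower} are aligned with the sampling distribution. For most column spaces the Gaussian rate returns. The range of ranks below includes, for large $n$, all ranks for which $r^2n\le n^2$.

\begin{theorem}\label{thm:typical}
Let $a\in\F^n$ be isotropic and log-concave, with $n\ge3$, and let $1\le r\le n^{2/3}/\log^2n$. There is a set $\mathcal G$ of $r$-dimensional subspaces of $\F^n$, determined by $r$ and the law of $a$, which has Haar measure at least $1-C/n$ and the following property. If $m\ge Crn$, then with probability at least $1-e^{-cm}$, for all $M_0$ such that the range of $M_0^r$ lies in a member of $\mathcal G$ and all $\|\omega\|_{\ell_q}\le\eta$, every solution of~\eqref{eq:NNM} satisfies
\[
\|M^\sharp-M_0\|_*\le C\Big(\|M_0^{r,c}\|_*+\frac{\sqrt r\,\eta}{m^{1/q}}\Big).
\]
If also $M_0\succeq0$, the same holds for~\eqref{eq:PSD} with $\eta=\|\omega\|_{\ell_q}$. All constants are universal.
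\end{theorem}

\begin{proof}
We may assume that $n$ is large. Let $X=\sqrt{d/n}\,a$, which is isotropic in $\R^d$.

\textbf{Step 1. The fourth cumulant.}
Define
\[
\kappa_{ijkl}=\E X_iX_jX_kX_l-\delta_{ij}\delta_{kl}-\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk},\qquad
\mK(W)_{kl}=\sum_{i,j}\kappa_{ijkl}W_{ij}.
\]
For any real $W$ and symmetric $B$,
\begin{equation}\label{eq:cum}
\Cov(X^\top WX,X^\top BX)=2\langle W,B\rangle+\langle\mK(W),B\rangle.
\end{equation}
By Lemma~\ref{lm:lc}(c), $\|\mK(W)\|_F\le10\|W\|_F$. We also claim that
\begin{equation}\label{eq:kappa}
\sum_{j,k,l}\Big(\sum_iu_i\kappa_{ijkl}\Big)^2\lesssim|u|^2\log n\qquad\text{for all }u\in\R^d.
\end{equation}
Let $S$ be a symmetric $3$-tensor with matrix slices $S_i$, and put $f(x)=S[x,x,x]-3\sum_ix_i\Tr S_i$. Then
\[
\sum_{i,j,k,l}u_i\kappa_{ijkl}S_{jkl}=\E\big[\langle u,X\rangle f(X)\big],\qquad
\partial_if(x)=3\big(x^\top S_ix-\Tr S_i\big).
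\]
Parts (c) and (d) of Lemma~\ref{lm:lc} give $\Var f(X)\lesssim\|S\|_F^2\log n$. Cauchy--Schwarz and duality now give~\eqref{eq:kappa}.

\textbf{Step 2. Restriction to a random subspace.}
Let $g_1,\dots,g_r$ be independent standard Gaussian vectors in $\R^d=\F^n$. Their $\F$-linear span $E$ is Haar distributed. Consider the linear map
\[
\Phi(h_1,\dots,h_r)=\mK\Big(\sum_{j=1}^rg_jh_j^\top\Big),\qquad h_j\in\R^d.
\]
It is the Gaussian series $\sum_{j,i}g_{ji}\Phi_{ji}$, where $\Phi_{ji}(h)=\mK(e_ih_j^\top)$. We have $\sum\Phi_{ji}\Phi_{ji}^\top=r\,\mK\mK^\top$, whose norm is at most $100r$. By~\eqref{eq:kappa}, the norm of $\sum\Phi_{ji}^\top\Phi_{ji}$ is at most $C\log n$.

For a $D_1\times D_2$ Gaussian series in which both of these norms are at most $\sigma^2$, one has $\PP(\|\Phi\|_{op}\ge t)\le(D_1+D_2)e^{-t^2/(2\sigma^2)}$~\cite{Tro12}. Thus $\|\Phi\|_{op}\lesssim\sqrt r\log n$ with probability at least $1-1/n$. When $\F=\C$, the same bound holds with $\mathrm ig_j$ in place of $g_j$.

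The matrix $(g_1,\dots,g_r)\in\F^{n\times r}$ has least singular value at least $c\sqrt n$ with probability at least $1-e^{-cn}$. Expanding the columns of a matrix in the vectors $g_j$, and also $\mathrm ig_j$ in the complex case, we conclude the following. With probability at least $1-C/n$, every real $d\times d$ matrix $W$ with columns in $E$ satisfies
\begin{equation}\label{eq:restricted}
\|\mK(W)\|_F\le\theta\|W\|_F,\qquad\theta=C\sqrt{r/n}\,\log n.
\end{equation}
Let $\mathcal G$ be the set of subspaces with this property.

\textbf{Step 3. Recovery.}
Let $\Pi$ be the projection onto a member of $\mathcal G$, and let $\Delta\in\mH_n$. Apply~\eqref{eq:cum} with $B=\widehat\Delta$ and $W=\widehat\Pi\widehat\Delta$, so that $\langle W,B\rangle=\|W\|_F^2$. By Lemma~\ref{lm:lc}(c), the covariance is at most $C\|W\|_F\|\Delta\|_a$. Hence~\eqref{eq:restricted} and~\eqref{eq:interp} give
\[
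\|\Pi\Delta\|_F\lesssim\|\Delta\|_a+\theta\|\Delta\|_F\lesssim\|\Delta\|_a+\theta\big(\|\Delta\|_*\|\Delta\|_a\big)^{1/2}.
\]
Now take $\Delta=M^\sharp-M_0$, and use the notation of Section~\ref{sec:upperproof}. Inserting the last bound into~\eqref{eq:cone} gives
\[
\|\Delta\|_*\lesssim(\sqrt r+\theta^2r)\|\Delta\|_a+\tau.
\]
The assumption on $r$ implies $\theta^2r\lesssim\sqrt r$. On the event~\eqref{eq:operator}, inequality~\eqref{eq:tube} therefore yields
\[
\|\Delta\|_*\lesssim\sqrt r\,\nu+\sqrt{rn/m}\,\|\Delta\|_*+\tau.
\]
For $m\ge Crn$ the middle term is absorbed into the left-hand side, which proves the theorem.
\end{proof}

\appendix

\section{Proof of Fact~\ref{fact:ibp}}\label{ap:ibp}

Here constants may depend on $\mu$. The function $\psi$ tends to infinity at infinity, and $\mL\psi=d-\langle\nabla V(X),X\rangle$ is bounded. Choose a bounded, smooth, nonincreasing function $h$ with $h'\le-1$ on $[1,2]$ and $h=0$ on $[3,\infty)$. Then $h(\psi/j)$ has compact support, and integration by parts gives
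\[
\frac1j\,\E\big[\Gamma(\psi)\mathbf 1_{\{j\le\psi\le2j\}}\big]\le\E\big[h(\psi/j)\,\mL\psi\big]\le C.
\]
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The functions $\chi_j=\chi(\psi/j)$ have compact support and increase to $1$. Since
\[
\mL\chi_j=\chi'(\psi/j)\,\mL\psi/j+\chi''(\psi/j)\,\Gamma(\psi)/j^2,
\]
we have $\E|\mL\chi_j|\le C/j$. Therefore $\E[\chi_j\mL f]=\E[f\,\mL\chi_j]\to0$. Monotone convergence, applied after adding a constant to $\mL f$, completes the proof.\qed

\section{Proof of Fact~\ref{fact:core}}\label{ap:core}

We lift the law of $a$ by the perspective transform of convex analysis. Decreasing $\alpha$ preserves Definition~\ref{def:convex}, so we assume $\alpha\le1$. Let $U=\rho^{-1/(d+\alpha)}$.

First, $\inf U>0$. Otherwise take points $x_j$ with $U(x_j)\to0$ and a ball $B$ on which $U\le L$. By convexity, $(1-s)x_j+sB$ has probability at least $s^d\operatorname{vol}(B)\,(U(x_j)+sL)^{-d-\alpha}$. Letting $j\to\infty$ and then $s\to0$ gives a contradiction. It follows that $U^{-(d+1)}$ is integrable.

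The function $(z,t)\mapsto tU(z/t)$ is convex on $\R^d\times(0,\infty)$, and
\[
\iint e^{-tU(z/t)}\,dz\,dt=d!\int U^{-(d+1)}<\infty.
\]
Let $(b_0,T_0)$ be the log-concave vector with density proportional to $e^{-tU(z/t)}$. The substitution $z=tx$, followed by integration in $t$, gives
\begin{equation}\label{eq:lift}
\PP(a\in A)=\frac{\E\big[T_0^{\alpha-1}\mathbf 1_A(b_0/T_0)\big]}{\E\,T_0^{\alpha-1}}.
\end{equation}
This identity is unchanged when $b_0$ and $T_0$ are multiplied by a common constant, so we may assume $\E T_0=1$.

Lemma~\ref{lm:lc}(a) gives $\PP(T_0\le t)\le Ct$. Summing over dyadic intervals, we get $\E[T_0^{\alpha-1}\mathbf 1_{\{T_0<\delta\}}]\le C_\alpha\delta^\alpha$ for $\delta\le1$. Markov's inequality gives $\E[T_0^{\alpha-1}\mathbf 1_{\{T_0>1/\delta\}}]\le\delta$. Together with Jensen's inequality, these bounds show that $1\le\E T_0^{\alpha-1}\le C_\alpha$. They also allow us to choose $\delta=\delta(\alpha,K)$ so that the event $\mE=\{\delta\le T_0\le1/\delta\}$ satisfies $\E[T_0^{\alpha-1}\mathbf 1_{\mE^c}]\le1/(2K)$. By~\eqref{eq:lift},
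\begin{equation}\label{eq:sandwich}
\frac{\delta^{1-\alpha}}{C_\alpha}\,\PP\big(\mE,\ b_0/T_0\in A\big)\le\PP(a\in A)\le\delta^{\alpha-1}\,\PP\big(\mE,\ b_0/T_0\in A\big)+\frac1{2K}.
\end{equation}

Let $(b,T)$ have the law of $(b_0,T_0)$ conditioned on $\mE$. This law is log-concave, and hence so is the law of $b$. Put $p_0=\delta^{1-\alpha}/(2K)$. Condition~\eqref{eq:normal} and the upper bound in~\eqref{eq:sandwich} give $\PP(\mE)\ge p_0$ and
\[
\PP\big(\delta/K\le\langle b,u\rangle\le K/\delta\big)\ge p_0\qquad\text{for all unit }u.
\]
Applying this to both $u$ and $-u$ shows that $\Var\langle b,u\rangle\ge p_0\delta^2/K^2$. Lemma~\ref{lm:lc}(a) gives $\|\langle b,u\rangle\|_{L_2}\le CK/(\delta p_0)$. Thus~\eqref{eq:core} holds. Finally, $T\le1/\delta$, and the lower bound in~\eqref{eq:sandwich} gives the required domination with $p=\delta^{1-\alpha}p_0/C_\alpha$.\qed

\end{document}
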